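# How Accurate Must a Newton Preconditioner Be? Sharp Mixing Times for Langevin Dynamics up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin dynamics for a density $p\propto\exp(-\Psi)$ are often preconditioned with an approximate inverse Hessian of $\Psi$. We determine what the approximation error costs in continuous time. Let $\Psi$ be smooth and strongly convex with condition number at most $\kappa$, and let the initial Kullback–Leibler divergence be at most $\Delta$. Consider time- and position-dependent preconditioners within a factor $1\pm\varepsilon$ of the inverse Hessian, where $\varepsilon\le 1/2$. We prove that the worst-case total variation mixing time is $1+\varepsilon^2\min\{\kappa,\Delta\}$, up to logarithmic factors.

The lower bound is attained by the covariance–Hessian interpolation of Falk, Nagler, Habring and Pock, with its weight held fixed. In particular, there are targets in dimension $O(n)$ and Gaussian initializations for which half the inverse Hessian mixes in time $O(\log n)$. Adding half the target covariance enlarges the Dirichlet form, yet raises the mixing time to $n/\operatorname{polylog}n$. A second example, with a different approximate inverse Hessian, shows that such a delay also occurs for dynamics started at the mode.

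## 1 Introduction

Let $\mathrm d\pi=p\,\mathrm dx$ be a probability measure on $\mathbb R^d$ with $p\propto\exp(-\Psi)$. Every symmetric positive definite matrix field $B(t,x)$ defines a diffusion that preserves $\pi$,

$$
\mathrm dX_t=\big[-B(t,X_t)\nabla\Psi(X_t)+\operatorname{div}B(t,X_t)\big]\,\mathrm dt+\sqrt2\,B^{1/2}(t,X_t)\,\mathrm dW_t. \tag{1}
$$

Falk et al. [9] analyze (1) and propose to interpolate between a global matrix and local curvature. For strongly convex $\Psi$ with Hessian $H=\nabla^2\Psi$, their preconditioner takes the form

$$
B(t,x)=\lambda_tH(x)^{-1}+(1-\lambda_t)B_0,\qquad B_0=\operatorname{cov}_\pi[X]. \tag{2}
$$

They also suggest replacing $H^{-1}$ by cheaper approximations. Their continuous-time guarantee for $\mu_t=\operatorname{law}(X_t)$ is

$$
\operatorname{KL}(\mu_t|\pi)\le\exp\Big(-\int_0^t\frac{4\,\mathrm ds}{C_{\rm PLSI}(s)}\Big)\operatorname{KL}(\mu_0|\pi), \tag{3}
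$$

where $C_{\rm PLSI}(s)$ is the log-Sobolev constant of the Dirichlet form $\int|\nabla f|^2_{B(s,\cdot)}\,\mathrm d\pi$.

This bound never worsens when $B$ is increased. Its rate changes by only a constant factor when $B$ is replaced by a constant-factor approximation. It therefore suggests that a rough inverse Hessian is enough, and that adding a global matrix does no harm. We show that both conclusions can fail for the actual dynamics, even on strongly log-concave targets. Call $B$ *$\varepsilon$-accurate* if

$$
(1-\varepsilon)H(x)^{-1}\preceq B(t,x)\preceq(1+\varepsilon)H(x)^{-1}\qquad\text{for all }t,x. \tag{4}
$$

**Contributions.** Let $\Psi$ be smooth and strongly convex with condition number at most $\kappa$. Let $\operatorname{KL}(\mu_0|\pi)\le\Delta$ and $\varepsilon\le1/2$.

- Every $\varepsilon$-accurate preconditioner mixes in time $O\big((1+\varepsilon^2\min\{\kappa,\Delta\})\log(\kappa\Delta)\big)$, for $\kappa,\Delta\ge2$. For comparison, the worst-case time given by (3) is linear in $\kappa$, up to logarithms, even when $\varepsilon=0$.
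- We construct targets on which (2) attains this bound up to logarithms. The delay holds for every continuous schedule with $1/2\le\lambda_t\le1-\varepsilon$. It also holds when $B_0$ is the inverse expected Hessian.
- We give a second construction, with a time-independent $\varepsilon$-accurate preconditioner, in which the delay occurs from the mode.

Thus a worst-case guarantee of polylogarithmic mixing requires relative accuracy about $\min\{\kappa,\Delta\}^{-1/2}$, and this accuracy suffices.

**Outline.** Section 2 reviews earlier work and Section 3 states the results. Section 4 defines the two examples. All proofs are in Appendix A.

## 2 Related work

Approximate Hessians have been used in Langevin sampling to reduce the cost of curvature information, for instance in [13]. The benefits and failures of constant preconditioners are studied in [10]. To our knowledge, the dependence of the mixing time on the error in (4) has not been determined before.

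**Newton–Langevin dynamics.** For $B=H^{-1}$, Chewi et al. [6] derive convergence in $\chi^2$ at a universal rate from the Brascamp–Lieb inequality. Their argument extends to (4). It gives a mixing time of order $\log\chi^2(\mu_0|\pi)$, which can be of order $d$ or more from a cold start. The log-Sobolev analogue of the Brascamp–Lieb inequality is false in general [4]. Rates for mirror Langevin diffusions under curvature conditions are obtained in [5].

Ahn and Chewi [1] analyze a mirror Langevin algorithm through the Bregman transport cost. The case $\varepsilon=0$ of our upper bound is a continuous-time form of their argument, and we do not claim it as new. Lemma 1 below is their convexity principle, proved by the transport method of Cordero-Erausquin [7]. Our contributions are the dependence on $\varepsilon$ and the matching lower bounds.

**Sensitivity of mixing times.** Ding and Peres [8] show that bounded changes of conductances can change the total variation mixing time on a graph by an unbounded factor. Theorem 2 exhibits such sensitivity for a log-concave target, with a prescribed and natural perturbation. The constructions are different. One of our ingredients, a long valley of small slope, is familiar from lower bounds for finding stationary points [14].

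## 3 Theoretical results

### 3.1 Notation and preliminaries

We write $|v|_A^2=\langle v,Av\rangle$, and $\|\cdot\|$ for the operator norm of a matrix or multilinear form. The generator of (1) is

$$
\mathcal L_tf=e^{\Psi}\operatorname{div}\big(e^{-\Psi}B(t,\cdot)\nabla f\big).
$$

The mixing time from $\mu_0$ is $t_{\rm mix}=\inf\{t:\operatorname{TV}(\mu_t,\pi)\le1/4\}$. Since $\pi$ is invariant, $\operatorname{TV}(\mu_t,\pi)$ and $\operatorname{KL}(\mu_t|\pi)$ are nonincreasing. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.2 Main results

**Assumption 1.**

1. The potential $\Psi$ is smooth and has condition number at most $\kappa$. That is, $I\preceq H\preceq\kappa I$ after a dilation of space.
2. The field $B$ is smooth in $x$, and $B$ and its spatial derivatives are continuous in $(t,x)$.
3. The field $B$ is $\varepsilon$-accurate for some $\varepsilon\in[0,1/2]$.

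Dilations preserve (2), (4) and the mixing time, so the normalization in the first item is harmless.

**Theorem 1 (Upper bound).** *Under Assumption 1,*

$$
\operatorname{KL}(\mu_t|\pi)\le(1+\kappa)\exp\Big(-\frac{t}{2+2\varepsilon^2\kappa}\Big)\operatorname{KL}(\mu_0|\pi). \tag{5}
$$

*If $\operatorname{KL}(\mu_0|\pi)\le\Delta$ with $\Delta\ge1$, then*

$$
t_{\rm mix}\le2\big(1+16\varepsilon^2\min\{\kappa,\Delta\}\big)\log\big(32(1+\kappa)\Delta\big). \tag{6}
$$

*Proof.* See Appendix A.1. ∎

The next theorem is our main result. It shows that the interpolation (2) itself realizes the worst case.

**Theorem 2 (The interpolation can be slow).** *There are absolute constants $n_0$ and $C_0\ge1$ with the following property. Let $n\ge n_0$ be an integer, and let $\varepsilon\in(0,1/2]$ satisfy $\varepsilon^2n\ge\log^{16}n$. Set*

$$
T=\frac{\varepsilon^2n}{4\log^{14}n}.
$$

*There are a smooth strongly convex potential in dimension $d\le3n$, with condition number at most $n$, and an isotropic Gaussian $\mu_0$ with $\operatorname{KL}(\mu_0|\pi)\le C_0n\log n$, such that the following holds for both $B_0=\operatorname{cov}_\pi[X]$ and $B_0=\mathbb E_\pi[H]^{-1}$.*

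1. *$B_0\preceq C_0H(x)^{-1}$ for all $x$.*
2. *For every continuous schedule with $1/2\le\lambda_t\le1-\varepsilon$, the dynamics with $B=\lambda_tH^{-1}+(1-\lambda_t)B_0$ satisfy $\operatorname{TV}(\mu_t,\pi)\ge0.9$ for all $t\le T$.*

*Proof.* See Appendix A.2. ∎

Let $t^*(\varepsilon,\kappa,\Delta)$ be the supremum of $t_{\rm mix}$ over all dimensions, all $\Psi$ and $B$ satisfying Assumption 1, and all $\mu_0$ with $\operatorname{KL}(\mu_0|\pi)\le\Delta$.

**Corollary 1 (Worst-case mixing time).** *For $\varepsilon\in[0,1/2]$, $\kappa,\Delta\ge2$ and $N=\min\{\kappa,\Delta\}$,*

$$
c\,\frac{1+\varepsilon^2N}{\log^{18}N}\le t^*(\varepsilon,\kappa,\Delta)\le C\,(1+\varepsilon^2N)\log(\kappa\Delta).
$$

*Proof.* See Appendix A.4. ∎

**Remark 1.** Take $\varepsilon=1/2$ in Theorem 2.

1. By Theorem 1, $B=\frac12H^{-1}$ mixes from $\mu_0$ in time $O(\log n)$. The larger matrix $\frac12H^{-1}+\frac12B_0$ needs time at least $cn/\log^{14}n$. Hence no mixing bound that is monotone in the Dirichlet form can certify the logarithmic time.
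2. By (3) and Pinsker's inequality, the larger matrix has $C_{\rm PLSI}\ge cn/\log^{15}n$. By monotonicity, so does $H^{-1}$. On the other hand, Assumption 1 and the Bakry–Émery criterion [3] give $C_{\rm PLSI}\le4\kappa\le4n$. On this target, (3) is therefore sharp up to logarithms for the interpolation, but exponentially pessimistic for the exact inverse Hessian.

One might hope to avoid the delay by first minimizing $\Psi$. For general $\varepsilon$-accurate preconditioners this does not work. Let $x^*$ be the minimizer, and put $\mu_*=\mathcal N\big(x^*,\operatorname{Lip}(\nabla\Psi)^{-1}I\big)$.

**Theorem 3 (Slow mixing from the mode).** *Let $n,\varepsilon,T$ be as in Theorem 2. There are a smooth strongly convex potential in dimension $d\le2n$, with condition number at most $n$, and a smooth time-independent $\varepsilon$-accurate preconditioner such that $\operatorname{TV}(\mu_t,\pi)\ge0.9$ for all $t\le T$. This holds for both $\mu_0=\delta_{x^*}$ and $\mu_0=\mu_*$.*

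*Proof.* See Appendix A.3. ∎

**Remark 2.** One always has $\operatorname{KL}(\mu_*|\pi)\le\frac d2\log\kappa$. So (6) bounds the mixing time from $\mu_*$ by $1+\varepsilon^2\min\{\kappa,d\}$, up to logarithms. Theorem 3 matches this once $\varepsilon^2\min\{\kappa,d\}$ exceeds a fixed power of $\log\min\{\kappa,d\}$.

## 4 Construction of the examples

We first describe the mechanism informally. A strongly convex potential can have a thin, curved layer of large curvature. Its restriction to that layer can be a long, nonconvex valley. Exact Newton dynamics cross the layer quickly, although their velocity normal to it is small. A small error in the preconditioner can convert the force along the valley into a normal velocity of the opposite sign. The process is then held in the layer and has to follow the valley.

### 4.1 Scales and the valley

Fix $n$ and $\varepsilon$ as in Theorem 2, and put

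$$
L=\log n,\quad \alpha=\frac1L,\quad R=\frac{\sqrt n}{L^2},\quad K=\frac n{L^6},\quad \Lambda=L^3,\quad g=\frac{L^5}{\varepsilon},\quad S=\frac Rg .
$$

Then $T=S^2/4$, and the hypothesis on $\varepsilon$ gives

$$
\Lambda=\sqrt{n/K}\le\alpha^2g,\qquad g\le\sqrt K=\alpha R. \tag{7}
$$

All asymptotic notation refers to $n\to\infty$ and is uniform in $\varepsilon$ and in the schedule.

Fix two smooth functions with values in $[0,1]$. The cutoff $\chi_0$ equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. The step $\beta$ equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Write $\gamma(r)=r^2/2-n\log r$, which is the effective radial potential of a standard Gaussian in $\mathbb R^{n+1}$.

Let $m=\lceil\log_2n\rceil$, and define a curve in $\mathbb R^{2m}$ by

$$
\Gamma(s)=\big(\cos(2^{-j}s),\ \sin(2^{-j}s)\big)_{j=0}^{m-1}.
$$

Its speed $\varsigma=|\Gamma'|$ is constant, with $1\le\varsigma^2\le4/3$. Given a center $w_c$, Lemma 2 provides coordinates

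$$
w=w_c+R\,\Gamma(s)+\nu,\qquad \nu\perp\Gamma'(s),\quad -3<s<S+3, \tag{8}
$$

on a tube of radius $c_0R$. It also provides a cutoff $\chi_\Gamma$ supported in this tube. Set

$$
F(w)=\tfrac12|\nu|^2-gRs,\qquad \mathbf t=\frac{\Gamma'(s)}{\varsigma^2},\qquad \ell=\frac{\alpha g}{16\varsigma^2}.
$$

The function $F$ is the valley. Each example also has a coordinate $\sigma$ across the layer, and we put

$$
\Omega=\{|\sigma|<2,\ |\nu|<2\ell,\ -1<s<S+1\}.
$$

On $\Omega$, Lemma 2 and (7) give $\chi_\Gamma=1$ and

$$
\nabla F=\nu-g\mathbf t+O(\alpha^2g). \tag{9}
$$

Note that $\alpha^2g=o(\ell)$.

### 4.2 The target for the interpolation

Write $x=(z,w,\xi_1,\xi_2)\in\mathbb R\times\mathbb R^{2m}\times\mathbb R^{n+1}\times\mathbb R^{n+1}$ and $y=(z,w)$. Take $w_c=5R(1,\dots,1)$. Let $P:\mathbb R^{2m}\to\mathbb R^2$ select the first two coordinates, and let $J(a,b)=(-b,a)$. Define

$$
v=(|\xi_1|-\sqrt n,\ |\xi_2|-\sqrt n),\qquad \omega=P(w-w_c),\qquad \chi=\chi_0(|\omega|/R)\,\chi_0(|v|/R).
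$$

Let $V(v)=\sum_{j=1}^2[\gamma(\sqrt n+v_j)-\gamma(\sqrt n)]$, and let $V^*$ be its Legendre transform. The layer is described by

$$
\phi(w)=\Big(n+2\chi_\Gamma\big[F-\tfrac12|w|^2+V^*(\alpha\omega)\big]\Big)^{1/2},\qquad
\theta=\frac{\chi\,\langle J\omega,v\rangle}{R},\qquad
\sigma=\sqrt K\,(z-\phi)-\theta .
$$

Let $h$ vanish on $(-\infty,0]$ with $h''(u)=\beta(u-1)$. Let $k$ vanish on $(-\infty,-3]$ with $k''(\sigma)=\chi_0(|\sigma|)\,g^{-\beta(\sigma)}$. The potential is

$$
\Psi=\Psi_0-\alpha\chi\langle\omega,v\rangle+k(\sigma),\qquad
\Psi_0=\tfrac12|x|^2+\sum_{i=1}^{2m+1}h\big(K-\sqrt K\,y_i\big). \tag{10}
$$

The terms involving $h$ make the covariance small in the $y$ directions. The coupling $\langle\omega,v\rangle$ keeps $v$ out of equilibrium while $w$ moves. The tilt $\theta$ turns the resulting force on $v$ into motion across the layer.

### 4.3 The example started at the mode

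Write $x=(\xi,w)\in\mathbb R^{n+1}\times\mathbb R^{2m}$ and $r=|\xi|$. Take $w_c=-R\Gamma(0)$, so that the valley passes through the origin. Let $\phi(w)$ be the solution near $\sqrt n/2$ of

$$
\gamma(\phi)=\gamma(\sqrt n/2)+\chi_\Gamma\big[F-\tfrac12|w|^2\big].
$$

Let $k$ vanish on $(-\infty,-6]$ with $k''(\sigma)=\chi_0(|\sigma|/2)$, and set

$$
\sigma=\sqrt K\,(r-\phi(w)),\qquad \Psi=\tfrac12|x|^2+k(\sigma). \tag{11}
$$

The preconditioner is $B=H^{-1}+E$. The symmetric field $E$ vanishes on the angular directions of $\xi$. As a diffusion matrix in the coordinates $(\sigma,w)$, it has zero diagonal blocks and

$$
E_{w\sigma}=E_{\sigma w}^\top=-\tfrac{\varepsilon}{4}\,\beta(2\sigma-1)\,\chi_0(|\sigma|)\,\chi_\Gamma(w)\,\mathbf t. \tag{12}
$$

## 5 Conclusion

On smooth strongly log-concave targets, a relative error $\varepsilon\le1/2$ in the inverse Hessian leads to a worst-case mixing time of $1+\varepsilon^2\min\{\kappa,\Delta\}$, up to logarithms. The error need not be designed by an adversary, since a residual weight on the exact covariance can produce it. This gives a reason to switch off the global component of (2) completely.

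### 5.1 Limitations and future research

Our results concern continuous time, and we have not optimized the logarithmic factors. The schedule used in the experiments of [9] starts at $\lambda_0=0$ and reaches $1$ in finite time, so Theorem 2 does not apply to it. Once it reaches $1$, Theorem 1 gives logarithmic mixing on smooth strongly log-concave targets. We do not know whether the interpolation (2) can be slow when started at the mode, since Theorem 3 uses a different preconditioner.

## A Postponed proofs

Appendix A.1 proves the upper bound, and Appendices A.2–A.4 prove the lower bounds. The latter use three lemmas collected in Appendix A.5.

### A.1 Analysis of approximate Newton dynamics

Normalize so that $I\preceq H\preceq\kappa I$. It suffices to treat $\mu_0=u_0\pi$ with $u_0$ bounded above and away from zero. Indeed, truncation approximates any law of finite divergence in total variation and in entropy. The claimed bounds pass to the limit by contraction in total variation and lower semicontinuity of KL.

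Since $B$ is bounded and uniformly elliptic, $\partial_tu=\mathcal L_tu$ has a unique variational solution with $u\in L^2_{\rm loc}(\mathrm dt;H^1(\pi))$. This solution preserves mass and the bounds on $u_0$. It is the increasing limit of the Dirichlet solutions on balls, which are the densities of the killed process. Hence (1) does not explode, and $\mu_t=u_t\pi$.

Write

$$
\mathcal H_t=\operatorname{KL}(\mu_t|\pi),\qquad \mathcal I_t=\int|\nabla\log u_t|^2_{H^{-1}}\,\mathrm d\mu_t .
$$

The chain rule and (4) give, for almost every $t$,

$$
\mathcal H_t'=-\int|\nabla\log u_t|_B^2\,\mathrm d\mu_t\le-\tfrac12\mathcal I_t. \tag{13}
$$

Define the Bregman transport cost

$$
\mathcal D(\mu)=\inf_{X\sim\mu,\ Z\sim\pi}\mathbb E\big[\Psi(Z)-\Psi(X)-\langle\nabla\Psi(X),Z-X\rangle\big].
$$

The integrand lies between $\frac12|Z-X|^2$ and $\frac\kappa2|Z-X|^2$. For $H\succeq I$, Talagrand's inequality reads $W_2^2(\mu,\pi)\le2\operatorname{KL}(\mu|\pi)$ [12]. Therefore

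$$
\mathcal D(\mu)\le\kappa\operatorname{KL}(\mu|\pi). \tag{14}
$$

Let $\hat\mu=(\nabla\Psi)_\#\mu$. The integrand also equals $\Psi(Z)+\Psi^*(\nabla\Psi(X))-\langle Z,\nabla\Psi(X)\rangle$, so

$$
\mathcal D(\mu)=\tfrac12W_2^2(\hat\mu,\pi)+\int\big(\Psi^*-\tfrac12|\cdot|^2\big)\,\mathrm d\hat\mu+\text{const}. \tag{15}
$$

The infimum is thus attained at $Z=\mathsf T(X)$ with $\mathsf T=\nabla\varphi\circ\nabla\Psi$. Here $\nabla\varphi$ is the Brenier map from $\hat\mu$ to $\pi$.

**Lemma 1.** *If $\mu=u\pi$, with $u\in H^1(\pi)$ bounded above and away from zero, then*

$$
\int\langle x-\mathsf T,\nabla\log u\rangle\,\mathrm d\mu\ge\operatorname{KL}(\mu|\pi)+\mathcal D(\mu).
$$

*Proof.* Let $q=up$. The Monge–Ampère equation holds almost everywhere with the Alexandrov Hessian of $\varphi$ [11]. It gives

$$
q(x)=p(\mathsf T(x))\det M(x),\qquad M=\nabla^2\varphi(\nabla\Psi)\,H .
$$

The eigenvalues of $M$ are positive, so $\log q-\log p(\mathsf T)\le\operatorname{tr}M-d$.

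The singular part of the distributional Hessian of $\varphi$ is positive semidefinite. Hence $\operatorname{div}\mathsf T\ge\operatorname{tr}M$ in the sense of distributions. Test this inequality with $q$ times a cutoff, and let the cutoff tend to one. This is justified because $\mathsf T$ is locally bounded, and $x-\mathsf T$ and $\nabla\log q$ belong to $L^2(\mu)$. We obtain

$$
\int q\log q-\int p\log p\le\int\langle x-\mathsf T,\nabla\log q\rangle\,\mathrm d\mu .
$$

By the definition of $\mathcal D$,

$$
\int\Psi\,\mathrm d\mu-\int\Psi\,\mathrm d\pi=\int\langle x-\mathsf T,\nabla\Psi\rangle\,\mathrm d\mu-\mathcal D(\mu).
$$

Adding the two relations proves the claim. ∎

#### A.1.1 Proof of Theorem 1

*Step 1: decay of the divergence.* We use the following fact [2, Theorem 8.4.7 and Remark 8.4.8]. Suppose that a curve of absolutely continuous laws with finite second moments solves a continuity equation with square-integrable velocity. Then its squared Wasserstein distance to $\pi$ is absolutely continuous. Almost everywhere, half its derivative is the integral of the velocity against the identity minus the Brenier map.

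The velocity of $\hat\mu_t$ at the point $\nabla\Psi(x)$ is $-HB\nabla\log u_t(x)$. With $\mathcal D_t=\mathcal D(\mu_t)$, formula (15) gives

$$
\mathcal D_t'=-\int\langle x-\mathsf T_t,\,HB\nabla\log u_t\rangle\,\mathrm d\mu_t .
$$

Write $HB=I+H(B-H^{-1})$. Lemma 1, condition (4) and the bound $\int|x-\mathsf T_t|_H^2\,\mathrm d\mu_t\le2\kappa\mathcal D_t$ yield

$$
\mathcal D_t'\le-\mathcal H_t-\mathcal D_t+\varepsilon\sqrt{2\kappa\mathcal D_t\mathcal I_t}
\le-\mathcal H_t-\tfrac12\mathcal D_t+\varepsilon^2\kappa\,\mathcal I_t .
$$

By (13), the functional $\mathcal E_t=\mathcal D_t+(1+2\varepsilon^2\kappa)\mathcal H_t$ satisfies

$$
\mathcal E_t'\le-\mathcal H_t-\tfrac12\mathcal D_t\le-\frac{\mathcal E_t}{2+2\varepsilon^2\kappa}.
$$

Grönwall's lemma and (14) prove (5). Pinsker's inequality then proves (6) with $\kappa$ in place of the minimum.

*Step 2: comparison with exact Newton dynamics.* Put $t_1=2\log(32(1+\kappa)\Delta)$. Let $\tilde\mu=\tilde u\pi$ follow the dynamics with $B=H^{-1}$, started from $\mu_t$ at time $t$. By (5) with $\varepsilon=0$, we have $\operatorname{TV}(\tilde\mu_{t+t_1},\pi)\le1/8$.

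With $\psi=\nabla\log(u/\tilde u)$, the chain rule gives

$$
\frac{\mathrm d}{\mathrm dt}\operatorname{KL}(\mu|\tilde\mu)
=-\int\Big(|\psi|^2_{H^{-1}}+\langle\psi,(B-H^{-1})\nabla\log u\rangle\Big)\mathrm d\mu\le\frac{\varepsilon^2}{4}\,\mathcal I .
$$

Together with (13), this implies

$$
\operatorname{KL}(\mu_{t+t_1}|\tilde\mu_{t+t_1})\le\frac{\varepsilon^2}{2}\,(\mathcal H_t-\mathcal H_{t+t_1}).
$$

Consider the first $\lfloor16\varepsilon^2\Delta\rfloor+1$ consecutive intervals of length $t_1$. The total decrease of $\mathcal H$ is at most $\Delta$, so on one of them the right-hand side is at most $1/32$. At the end of that interval, Pinsker's inequality gives $\operatorname{TV}(\mu,\pi)\le1/8+1/8$. This proves the other half of (6). ∎

### A.2 Proof of Theorem 2

We use the notation of Section 4.2 and put $\zeta=(w,v)$.

*Step 1: Hessian bounds.* For $|v|\le3R$ we have $\nabla^2V=2I+O(\alpha^2)$ and $\|\nabla^3V\|\le C/\sqrt n$. Also $V(0)=0$ and $\nabla V(0)=0$. Therefore the function

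$$
G=\chi_\Gamma\big[F-\tfrac12|w|^2+V^*(\alpha\omega)\big]
$$

satisfies the hypothesis in the last part of Lemma 2. Moreover $\|\nabla^j\theta\|\le CR^{1-j}$ for $0\le j\le3$. Thus $\Phi=\phi+\theta/\sqrt K$, as a function of $\zeta$, satisfies

$$
\Phi=(1+o(1))\sqrt n,\qquad \|\nabla^j\Phi\|\le CLR^{2-j}/\sqrt n\quad(j=1,2,3). \tag{16}
$$

For a function $f(y,|\xi_1|,|\xi_2|)$, the Hessian in $x$ splits into $\nabla^2f$ and angular blocks with eigenvalues $\partial_{v_j}f/|\xi_j|$. On the support of $\chi$ we have $|\xi_j|\ge\sqrt n/2$. So the coupling term in (10) is smooth, with Hessian $O(\alpha)$.

Since $0\le k'\le6$, the term $k'\nabla^2\sigma$ is $O(\alpha^2)$. The term $k''\nabla\sigma\nabla\sigma^\top$ is positive semidefinite, with $k''\le1$, $|\nabla_y\sigma|\le C\sqrt K$ and $|\nabla_\xi\sigma|\le C$. Consequently

$$
\tfrac12I\preceq H\preceq C\operatorname{diag}(KI_y,\ I_\xi). \tag{17}
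$$

For large $n$, the condition number is at most $n$ and $d\le3n$.

*Step 2: the global matrix.* Let $\pi_0\propto e^{-\Psi_0}$. This is a product measure under which $\xi_1,\xi_2$ are standard Gaussian. The variable $u=\sqrt K(y_i-\sqrt K)$ has density proportional to

$$
\exp\big(-u-u^2/(2K)-h(-u)\big).
$$

By dominated convergence, its variance and $\mathbb E\,h''(-u)$ have finite positive limits. Hence $\operatorname{var}_{\pi_0}(y_i)\le C/K$ and $\mathbb E_{\pi_0}\partial_{y_i}^2\Psi_0\ge cK$. The same formula and (7) give $\pi_0(y_i\ge2R)\le Ce^{-R^2/2}$.

The potentials $\Psi$ and $\Psi_0$ agree outside $\{w_1\ge2R\}\cup\{z\ge2R\}$, and $\Psi-\Psi_0\ge-C\alpha R^2$ everywhere. By Cauchy–Schwarz, the covariances of the two measures differ by at most $e^{-R^2/10}$. The same holds for the expected Hessians. Also

$$
\pi(z\ge\sqrt n/2)=o(1). \tag{18}
$$

Both choices of $B_0$ commute with rotations of each $\xi_j$. It follows that

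$$
B_0=\operatorname{diag}(B_y,\ c_1I,\ c_2I),\qquad \|B_y\|\le C/K,\qquad c_j=1+O(\alpha^2). \tag{19}
$$

Combining (17) and (19) proves the first assertion of the theorem.

*Step 3: reduction to $(z,\zeta)$.* Let $f$ be $\Psi$ written as a function of $(z,\zeta)$, and let $U=f-n\sum_j\log(\sqrt n+v_j)$. By the block structure of $H$ and $B_0$, the generator acts on functions of $(z,\zeta)$ as $\lambda_t\mathcal L^{\rm N}+(1-\lambda_t)\mathcal L^{0}$, where

$$
\mathcal L^{\rm N}=e^U\operatorname{div}\big(e^{-U}(\nabla^2f)^{-1}\nabla\,\cdot\,\big),\qquad
\mathcal L^{0}=e^U\operatorname{div}\big(e^{-U}\operatorname{diag}(B_y,c_1,c_2)\nabla\,\cdot\,\big).
$$

We write $b^{\rm N}$, $b^0$ and $b$ for the drifts of these two operators and of their combination. Define

$$
v^*(w)=\nabla V^*(\alpha\omega),\qquad \delta=v-v^*(w),\qquad \tau=(-\sin s,\cos s),\qquad \eta=\delta-3\ell\tau .
$$

We work on $\Omega'=\Omega\cap\{|\eta|<2\ell\}$. There $\chi=\chi_\Gamma=1$, and the terms involving $h$ vanish. Moreover,

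$$
|\delta|\le5\ell,\qquad \ell\le\langle\tau,\delta\rangle\le5\ell,\qquad P\mathbf t=\tau/\varsigma^2,\qquad \nabla_v\theta=\tau+O(\alpha^2). \tag{20}
$$

By the definition of $\phi$, up to a constant,

$$
U=F(w)+\big[V(v)+V^*(\alpha\omega)-\alpha\langle\omega,v\rangle\big]+\tfrac12(z^2-\phi^2)+k(\sigma). \tag{21}
$$

*Step 4: the Newton part.* Use the coordinates $(\sigma,\zeta)$, in which $z=\phi+(\sigma+\theta)/\sqrt K$. The bracket in (21) has $w$-gradient $-\alpha P^\top\delta$ and $v$-gradient $2\delta+O(\alpha^2\ell)$. The following term has $\zeta$-gradient

$$
(z-\phi)\nabla\phi+z\nabla\theta/\sqrt K=O(\Lambda).
$$

Hence (7) and (9) give

$$
\partial_\sigma U=(1+o(1))\Lambda,\qquad \nabla_wU=\nu-g\mathbf t+O(\alpha^2g),\qquad \nabla_vU=2\delta+O(\alpha^2g).
$$

Apply Lemma 3 with $a=k''=g^{-\beta(\sigma)}$ and

$$
Q=\begin{pmatrix}I&-\alpha P^\top\\-\alpha P&I\end{pmatrix},\qquad
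Q^{-1}=\begin{pmatrix}I&\alpha P^\top\\\alpha P&I\end{pmatrix}+O(\alpha^2).
$$

It yields

$$
b^{\rm N}_\sigma=-(1+o(1))\frac\Lambda a,\qquad b^{\rm N}_w=g\mathbf t-\nu+o(\ell),\qquad b^{\rm N}_v=-2\delta+16\ell\tau+o(\ell). \tag{22}
$$

*Step 5: the global part.* In the original coordinates $(y,v)$,

$$
\nabla_yU=O(\sqrt n),\qquad \nabla_vU=\nabla V(v)-\alpha\omega-k'\nabla_v\theta=2\delta+o(\ell).
$$

The $y$-block contributes $-\langle\nabla_y\sigma,B_y\nabla_yU\rangle=O(\Lambda)=o(\ell)$ to the drift of $\sigma$. The second-order term is $o(1)$ by (16) and (19). Since $\nabla_v\sigma=-\tau+O(\alpha^2)$, we obtain

$$
b^0_\sigma=2\langle\tau,\delta\rangle+o(\ell),\qquad b^0_w=o(1),\qquad b^0_v=-2\delta+o(\ell). \tag{23}
$$

The diffusion coefficients of $\mathcal L^0$ in $\sigma$ and in $\zeta$ are bounded by $C$.

*Step 6: confinement.* We verify conditions (i)–(iii) of Lemma 4. Condition (i) follows directly from (22) and (23).

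For (ii), we have

$$
b_\sigma=-\lambda_t(1+o(1))\frac\Lambda a+(1-\lambda_t)\big(2\langle\tau,\delta\rangle+o(\ell)\big).
$$

If $\sigma\le-1$, then $a=1$. By (20), $b_\sigma\ge-2\Lambda+\varepsilon\ell\ge\Lambda/4$, because $\varepsilon\ell\ge L^4/22$. If $\sigma\ge1$, then $a=1/g$, and

$$
b_\sigma\le-\big(\tfrac12+o(1)\big)\Lambda g+11\ell\le-\Lambda g/4 .
$$

For (iii), note that $\nabla v^*=\frac\alpha2P+O(\alpha^3)$ and $\|\nabla\tau\|\le C/R$. The first derivatives of $\eta$ are bounded, and its second derivatives are $O(1/R)$. Since $|b_w|\le Cg\le C\alpha R$,

$$
\mathcal L_t\eta=b_v-\tfrac\alpha2Pb_w+o(\ell)=-2\delta+8\lambda_t\ell\tau+o(\ell)=-2\eta+(8\lambda_t-6)\ell\tau+o(\ell).
$$

Here $|8\lambda_t-6|\le2$, which proves (iii).

*Step 7: initialization.* Choose $x_0$ with $s=\sigma=0$, $\nu=0$ and $\eta=0$. Let $\mu_0=\mathcal N(x_0,n^{-3}I)$. With probability $1-o(1)$ we have $|X_0-x_0|\le C/n$, and then $X_0$ meets the initial conditions of Lemma 4.

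The process therefore remains in $\Omega'\subset\{z\ge\sqrt n/2\}$ until time $T$, with probability $1-o(1)$. Together with (18), this proves the second assertion.

Finally, $\mathbb E\Psi(X_0)\le Cn$ and $\log\int e^{-\Psi}\le Cn$. The differential entropy of $\mu_0$ is at least $-Cn\log n$. Hence $\operatorname{KL}(\mu_0|\pi)\le C_0n\log n$. ∎

**Remark 3.** For Lipschitz schedules, this example also satisfies Assumption 1 of [9], once the minimizer is translated to the origin. All derivatives of $H$ are bounded. If a coordinate $x_i$ is sufficiently large in modulus, row $i$ of $H$ is diagonal. Thus $H^{-1}\nabla\Psi=x+O_n(1)$ and $\nabla\Psi=D(x)x+O_n(1)$, with $D$ diagonal and $I\preceq D\preceq(1+K)I$. By Step 2, $B_0$ is exponentially close to a positive diagonal matrix. So the drift grows at most linearly, and its inner product with $x$ is at most $-|x|^2/4+O_n(|x|+1)$.

### A.3 Proof of Theorem 3

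We use the notation of Section 4.3.

*Step 1: the target and the preconditioner.* By Lemma 2, $\phi=(\frac12+o(1))\sqrt n$, and $\phi$ satisfies the derivative bounds in (16). The term $k(\sigma)$ vanishes for $r\le\sqrt n/4$. As in Appendix A.2, $\Psi$ is smooth and $\frac12I\preceq H\preceq CKI$. Its minimizer is the origin, and $\operatorname{Lip}(\nabla\Psi)\ge K$.

We have $0\le k(\sigma)\le C\sqrt K(r+1)$ and $\sqrt{Kn}=o(n)$. Hence the density of $\pi$ is at most $e^{o(n)}$ times the standard Gaussian density. The Gaussian measure of $\{r\le0.6\sqrt n\}$ is at most $e^{-cn}$, so

$$
\pi(r\le0.6\sqrt n)=o(1). \tag{24}
$$

On the support of $E$ we have $k''=1$. Lemma 3, with $z=r$, $\zeta=w$ and $Q=I$, shows that the Newton diffusion matrix there is $I+o(1)$ in the coordinates $(\sigma,w)$. Since $\|E\|\le\varepsilon/4$, the preconditioner is $\varepsilon$-accurate.

*Step 2: confinement.* The reduced potential is $U=\gamma(r)+\frac12|w|^2+k(\sigma)$. On $\Omega$, in the coordinates $(\sigma,w)$,

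$$
\partial_\sigma U=-\big(\tfrac32+o(1)\big)\Lambda,\qquad \nabla_wU=\nabla F+o(1).
$$

Lemma 3, (9) and (12) give

$$
b_w=g\mathbf t-\nu+o(\ell),\qquad
b_\sigma=\big(\tfrac32+o(1)\big)\Lambda-(1+o(1))\,\beta(2\sigma-1)\,\frac{\varepsilon g}{4\varsigma^2}.
$$

Since $\varepsilon g=L^5$, conditions (i) and (ii) of Lemma 4 hold with $\lambda_t=a=1$.

*Step 3: entrance into the layer.* Under either initialization, $r_0\le\sqrt n/4$ and $|w_0|\le1$ with probability $1-o(1)$. Fix such a starting point. Let $t_0$ be the first time at which $\sigma=0$ or $|w|=\ell$.

Before $t_0$ we have $B=H^{-1}$. Put $Y=\nabla\Psi$. The divergence form of the generator gives $\mathcal LY=-Y$. For each of the blocks $i\in\{\xi,w\}$, it follows that

$$
\mathcal L|Y_i|^2=-2|Y_i|^2+2\operatorname{tr}H_{ii}.
$$

Before $t_0$ we also have $|Y_\xi|=r+\sqrt Kk'\le0.6\sqrt n$ and $H_{\xi\xi}\succeq I$. Thus $\mathcal L|Y_\xi|^2\ge n$, and Dynkin's formula gives $\mathbb Et_0\le1$.

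For $|w|\le\ell$, the definition of $\phi$ gives $|\nabla\phi|\le Cg/\sqrt n$. Consequently

$$
|Y_w-w|\le Cg/L^3=o(\ell),\qquad \operatorname{tr}H_{ww}\le CL+Cg^2/L^6=o(\ell^2).
$$

Dynkin's formula now gives $\mathbb E|Y_w(t_0)|^2=o(\ell^2)$. Hence $\mathbb P(|w_{t_0}|=\ell)=o(1)$.

Outside this event, at time $t_0$ we have $\sigma=0$, $|\nu|\le\ell$ and $|s|\le C\ell/R\le1/4$. By the strong Markov property and Lemma 4, the process remains in $\Omega$ for a further time $T$, with probability $1-o(1)$. Both before $t_0$ and inside $\Omega$ we have $r\le0.6\sqrt n$. The claim follows from (24). ∎

### A.4 Proof of Corollary 1

The upper bound is (6).

For the lower bound, first take $\pi=\mathcal N(0,1)$, $B=1$ and $\mu_0=\mathcal N(\sqrt2,1)$. The initial divergence is $1$, and $\operatorname{TV}(\mu_{1/2},\pi)>0.3$. So $t^*\ge1/2$, which suffices if $N$ is bounded or $\varepsilon^2N\le\log^{18}N$.

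Otherwise, apply Theorem 2 with $n=\lfloor N/(C_0\log N)\rfloor$ and with $\varepsilon'=\varepsilon/C_0$ in place of $\varepsilon$. Its hypotheses hold for large $N$. Choose $\lambda_t=1-\varepsilon'$. Then $B=H^{-1}+\varepsilon'(B_0-H^{-1})$ is $\varepsilon$-accurate, by the first assertion of that theorem. The second assertion gives $t^*\ge c\,\varepsilon^2N/\log^{15}N$. ∎

### A.5 Auxiliary results

**Lemma 2 (The valley).** *There is an absolute $c_0>0$ such that (8), with $|\nu|<c_0R$, determines smooth functions $s(w)$ and $\nu(w)$ on an open tube. On this tube $|F|\le CR^2$, and*

$$
\nabla\tfrac12|\nu|^2=\nu,\qquad R\nabla s=\big(1+O(|\nu|/R)\big)\mathbf t .
$$

*For $j=1,2,3$,*

$$
\|\nabla^js\|\le CR^{-j},\qquad \|\nabla^j|\nu|^2\|+\|\nabla^jF\|\le CR^{2-j}.
$$

*There is a smooth cutoff $\chi_\Gamma$, compactly supported in the tube, with $\|\nabla^j\chi_\Gamma\|\le CR^{-j}$ for $j\le3$. It equals $1$ where $|\nu|\le c_0R/2$ and $-1\le s\le S+1$.*

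*Finally, suppose that $\|\nabla^jG\|\le CLR^{2-j}$ for $0\le j\le3$, and that $\vartheta$ is a fixed smooth function near $0$. Then $\phi=\sqrt n\,\vartheta(G/n)$ equals $\sqrt n\,(\vartheta(0)+o(1))$, and $\|\nabla^j\phi\|\le CLR^{2-j}/\sqrt n$ for $j=1,2,3$.*

*Proof.* All derivatives of $\Gamma$ of positive order have norm at most $2$. If $|s-s'|\le\pi$, the first pair of coordinates gives $|\Gamma(s)-\Gamma(s')|\ge\frac2\pi|s-s'|$. If $\pi\le|s-s'|\le S+6$, then $2^{-j}|s-s'|\in[\pi/2,\pi]$ for some $j<m$, and the distance is at least $\sqrt2$.

Rescale so that $R=1$ and $w_c=0$. Two representations of the same $w$ must have $|s-s'|\le\pi c_0$. On the interval between them, the function $\langle w-\Gamma(s),\Gamma'(s)\rangle$ has $s$-derivative

$$
-\varsigma^2+\langle w-\Gamma,\Gamma''\rangle\le-\tfrac12,
$$

provided $c_0$ is small. So the representation is unique. Implicit differentiation gives $\nabla s=\Gamma'/(\varsigma^2-\langle\nu,\Gamma''\rangle)$, and derivative bounds independent of $m$.

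Undo the rescaling, and use $g\le R$ and $gRS=R^2$ to obtain the bounds on $F$. For $\chi_\Gamma$, take a product of cutoffs in $|\nu|^2/R^2$ and in $s$. The last assertion follows from the chain rule and $LR^2/n=o(1)$. ∎

**Lemma 3 (Newton dynamics in the layer).** *Let $\zeta$ have dimension $O(L)$. Let $\sigma=\sqrt K(z-\Phi(\zeta))$, where $\Phi$ satisfies the derivative bounds in (16). Suppose that*

$$
\nabla^2f=\operatorname{diag}(1,Q)+\nabla^2[k(\sigma)],
$$

*with $Q$ constant and $\|Q-I\|\le\alpha$. Consider points at which $|k'|\le C$ and $a=k''$ satisfies $1/g\le a\le1$ and $|a'|\le CLa$. In the coordinates $(\sigma,\zeta)$, the operator $e^U\operatorname{div}(e^{-U}(\nabla^2f)^{-1}\nabla\,\cdot\,)$ has a diffusion matrix $A$ with*

$$
A_{\sigma\sigma}=\frac{1+o(1)}a,\qquad A_{\zeta\sigma}=O(\alpha),\qquad A_{\zeta\zeta}=Q^{-1}+O(\alpha^2).
$$

*If also $|\partial_\sigma U|\le C\Lambda$ and $|\nabla_\zeta U|\le Cg$ in these coordinates, then its drift is*

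$$
b_\sigma=-\frac{\partial_\sigma U+O(L)}a,\qquad b_\zeta=-Q^{-1}\nabla_\zeta U+O(\alpha^2g).
$$

*Proof.* The change of coordinates has constant Jacobian. The operator therefore keeps its divergence form, and $b=-A\nabla U+\operatorname{div}A$. The matrix $A$ is the inverse of the quadratic form

$$
\big(K^{-1/2}\mathrm d\sigma+\langle\nabla\Phi,\mathrm d\zeta\rangle\big)^2+a\,\mathrm d\sigma^2+\big\langle\mathrm d\zeta,\,(Q-\sqrt Kk'\nabla^2\Phi)\,\mathrm d\zeta\big\rangle .
$$

Block inversion gives

$$
A_{\zeta\zeta}=M:=\Big(Q+\frac{Ka}{1+Ka}\nabla\Phi\nabla\Phi^\top-\sqrt Kk'\nabla^2\Phi\Big)^{-1},
$$

$$
A_{\zeta\sigma}=-\frac{\sqrt K}{1+Ka}M\nabla\Phi,\qquad
A_{\sigma\sigma}=\frac K{1+Ka}+\frac{K\langle\nabla\Phi,M\nabla\Phi\rangle}{(1+Ka)^2}.
$$

By (16), we have $|\nabla\Phi|\le C\alpha$, $\sqrt K\|\nabla^2\Phi\|\le C\alpha^2$ and $\sqrt K\|\nabla^3\Phi\|\le C/R$. By (7), $\sqrt Ka\ge1$. Hence

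$$
M=Q^{-1}+O(\alpha^2),\qquad |A_{\zeta\sigma}|\le\frac{C\alpha}{\sqrt Ka}\le C\alpha,\qquad A_{\sigma\sigma}=\frac{1+O(K^{-1/2})}{a}.
$$

Differentiating any of the scalar factors in $\sigma$ multiplies it by $O(L)$. Also $\|\partial_\sigma M\|\le C\alpha$ and $\|\partial_{\zeta_i}M\|\le C/R$. It follows that $(\operatorname{div}A)_\sigma=O(L/a)$ and $(\operatorname{div}A)_\zeta=O(1)$.

The two remaining terms of the drift satisfy

$$
|A_{\sigma\zeta}\nabla_\zeta U|\le\frac{C\alpha g}{\sqrt Ka}\le\frac Ca,\qquad |A_{\zeta\sigma}\partial_\sigma U|\le C\alpha\Lambda\le C\alpha^2g .
$$

This proves the drift estimates. ∎

**Lemma 4 (Confinement).** *Consider a diffusion whose generator acts on functions of $(\sigma,\zeta)$ as $\mathcal L_t=\operatorname{tr}(A\nabla^2)+\langle b,\nabla\rangle$. Either $\zeta=w$ and the region is $\Omega$, or $\zeta=(w,v)$ and the region is $\Omega'$. Suppose that on this region $|b|\le n^C$, $\|A_{\zeta\zeta}\|\le C$ and $A_{\sigma\sigma}\le C/a$, for some $a=a(\sigma)\in[1/g,1]$. Suppose also that:*

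- *(i) $b_w=\lambda_t(g\mathbf t-\nu)+o(\ell)$, with $\lambda_t\in[1/2,1]$;*
- *(ii) $\operatorname{sign}(\sigma)\,b_\sigma\le-\Lambda/(4a)$ whenever $|\sigma|\ge1$;*
- *(iii) in the second case, $\|\nabla_\zeta\eta\|\le C$ and $|\mathcal L_t\eta+2\eta|\le(2+o(1))\ell$.*

*If initially $|\sigma|\le1$, $|\nu|\le\ell$, $|s|\le1/4$ and, in the second case, $|\eta|\le\ell$, then the process stays in the region until time $T$ with probability $1-o(1)$.*

*Proof.* Let $\rho$ be any of $|\sigma|$, $|\nu|/\ell$ and $|\eta|/\ell$. Put $\Theta=\exp(L^2(\rho^2-4))$. Then

$$
\mathcal L_t\Theta=L^2\Theta\,\big(\mathcal L_t\rho^2+L^2|\nabla\rho^2|_A^2\big).
$$

We claim that the bracket is negative when $3/2\le\rho\le2$.

For $\rho=|\sigma|$, condition (ii) bounds the bracket by $(-\Lambda/2+CL^2)/a<0$. In the other two cases, $L^2|\nabla\rho^2|_A^2\le CL^2/\ell^2=o(1)$. For $\rho=|\nu|/\ell$, condition (i), Lemma 2 and $\nu\perp\mathbf t$ give

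$$
\mathcal L_t\rho^2=-2\lambda_t\rho^2+o(1)\le-1 .
$$

For $\rho=|\eta|/\ell$, condition (iii) gives

$$
\mathcal L_t\rho^2\le-4\rho^2+4\rho+o(1)\le-2 .
$$

This proves the claim.

When $\rho\le3/2$, we have $\mathcal L_t\Theta\le n^Ce^{-L^2}$. Initially $\Theta\le e^{-L^2}$, while $\Theta=1$ when $\rho=2$. Apply Dynkin's formula, stopped at the first exit from the region. It bounds the probability of leaving through $\{\rho=2\}$ before time $T$ by $(1+T)n^Ce^{-L^2}=o(1)$.

It remains to exclude an exit through the ends of the valley. By (i) and Lemma 2,

$$
\mathcal L_ts=\frac gR\Big(\frac{\lambda_t}{\varsigma^2}+o(1)\Big)\in[0,\,2/S].
$$

The drift accumulated by time $T=S^2/4$ therefore lies in $[0,S/2]$. The stopped martingale part of $s$ has variance at most $CT/R^2\le C/g^2$. By Doob's inequality, it stays below $1/2$ in modulus with probability $1-o(1)$. On that event, $s$ remains in $(-1,S+1)$. ∎
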